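\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\def\bS{\mathbf{S}}
\def\bs{\mathbf{s}}
\def\bX{\mathbf{X}}
\def\bW{\mathbf{W}}
\def\bD{\mathbf{D}}
\def\bG{\mathbf{G}}
\def\bH{\mathbf{H}}
\def\bh{\mathbf{h}}
\def\bt{\mathbf{t}}
\def\balpha{\boldsymbol{\alpha}}
\def\bbeta{\boldsymbol{\beta}}
\def\bgamma{\boldsymbol{\gamma}}
\def\bdelta{\boldsymbol{\delta}}
\def\btheta{\boldsymbol{\theta}}
\def\bphi{\boldsymbol{\phi}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\Pn{\mathbb{P}_n}
\def\Profit{\mathrm{Profit}}
\def\ind{\perp\!\!\!\perp}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

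\title{\bf A short proof of asymptotic normality\\ for balanced Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic treatment regime can prescribe which covariates to measure as well as which treatments to give. The balanced Q-learning method of Chen and Zhang learns such a regime when both have a cost. Their main theorem states that its coefficients are root-$n$ consistent under a margin condition with exponent $r\ge1$, and asymptotically normal when $r>1$. We prove this theorem, with its covariance formulas and with joint convergence, by expanding one normal equation. The key fact is that each response in the algorithm is exactly affine in the previously fitted coefficients unless a single scalar margin is small. Short proofs of the accompanying optimality and regret results are also given. The regret rate needs the margin condition in the test population, and a counterexample shows that imposing it on the observed data alone is not enough.
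\end{abstract}

\section{Introduction}

Dynamic treatment regimes (DTRs) turn a patient's accumulating record into a sequence of treatment decisions \citep{murphy2003}. Q-learning estimates them backward in time. The last decision is fitted first, and the fit is used to build a response for the decision before it. These responses contain estimated decision rules, which is the main obstacle to a distribution theory \citep{laber2014}. For two binary treatments, \citet{ertefaie2021} obtain asymptotic normality with flexible nuisance estimates by combining residual-on-residual regression \citep{robinson1988} with cross-fitting \citep{chernozhukov2018}.

Measuring covariates is often expensive, and recent work makes it part of the decision problem. \citet{zhou2026} study sequential diagnostic testing with informatively missing data. The Balanced Q-learning (BQL) method of \citet{chen2025} chooses measurements and treatments together, through seven families of regressions. The theory of \citet{ertefaie2021} does not cover it. Their pseudo-outcome is continuous in the fitted coefficients. BQL makes a decision from some of the covariates and values it using all of them, so its pseudo-outcomes jump at the decision boundaries.

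To our knowledge, the only proof of asymptotic normality for BQL is the original one \citep[Theorem 4.1 and its full version, Theorem S4.1]{chen2025}. It analyzes the four decisions separately, introduces four auxiliary estimators, compares inverse Gram matrices to order $o_p(n^{-1/2})$, and tracks more than thirty labelled terms. Many of these come from expanding products of coefficients and indicators, and from ties between candidate assessments.

In this work, we avoid expanding the indicators. Let $M$ be an individual's smallest gap between the population scores of two competing actions. If $M$ exceeds a constant multiple of the estimation error, all of that individual's decisions are unchanged, and every response is exactly affine in the coefficients. Otherwise the departure from this affine function is bounded. The nonsmooth part of the problem thus reduces to counting the individuals with small $M$. One normal equation then handles every regression, with two error terms: one for the nuisance estimates and one for the count. No auxiliary estimators or analysis of ties are needed, and the Gram matrices only have to be consistent.

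The ingredients have a history. The observation that decisions change only near a boundary is used by \citet{ertefaie2021} and repeatedly by \citet{chen2025}. For ordinary Q-learning, \citet{kojima2026} separates propagated fitting errors from a remainder due to maximization. Treating successive estimators as one system goes back at least to \citet{newey1984}; see \citet{lewis2020} for successive residualized regressions. Our regret argument combines the performance difference identity \citep{kakade2002,murphy2003} with the sup-norm comparison of \citet{audibert2007}, much as \citet{hu2025} do. Our contributions are the reduction of the whole BQL analysis to one step, and a counterexample showing that the regret theorem of \citet{chen2025} needs a hypothesis that its proof uses but its statement omits.

\paragraph*{Organization}
Section \ref{sec:form} fixes the setting. Section \ref{sec:bql} describes the optimal regime and writes BQL as one recursion. The results are stated in Section \ref{sec:theory}, two counterexamples follow in Section \ref{sec:ex}, and Section \ref{sec:dis} concludes. The proofs are in the supplementary material below.

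\section{Problem Formulation}\label{sec:form}

We work in the model of \citet{chen2025}.

\paragraph*{Notation}
Write $[k]=\{1,\dots,k\}$, $I(\cdot)$ for an indicator, and $\|\cdot\|$ for the Euclidean norm. Concatenated vectors are columns. For a possibly estimated function $\psi$ of one observation, $P\psi$ is its integral over a fresh observation, $\|\psi\|_{P,2}=(P\psi^2)^{1/2}$, and $\Pn\psi$ is its sample average. A plain $C$ denotes a constant that may change between appearances.

\paragraph*{Observed data}
The sample $(\bW_i)_{i=1}^n$ consists of independent copies of $\bW=(\bS_1,A_1,\bS_2,A_2,Y)$. The covariates $\bS_t\in\mathbb R^{d_t}$ have fixed dimensions, the treatments $A_t$ are binary, and $Y$ is a real outcome. Put $\bar\bS_2=(\bS_1,\bS_2)$. The potential covariates are $\bS_2(a_1)$, and the potential outcomes $Y(a_1,a_2)$ are integrable.

\paragraph*{Test data}
For a new individual from the same population, the coordinates of $\bS_t$ in a known set $l_t$ are free. A further set $j_t$ can be bought from a list $\mathcal J_t$ of subsets of $j_t^{\rm f}=[d_t]\setminus l_t$, with $j_t^{\rm f}\in\mathcal J_t$. There are four successive decisions $z=(z_1,z_2,z_3,z_4)=(j_1,a_1,j_2,a_2)$. The covariates available for them are, in order,
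\[
\bS_{l_1},\qquad \bS_{\bar j_1}=(\bS_{l_1},\bS_{j_1}),\qquad
\bS_{\bar l_2}=(\bS_{\bar j_1},\bS_{l_2}),\qquad
\bS_{\bar j_2}=(\bS_{\bar l_2},\bS_{j_2}).
\]
Let $\bH_1(z),\dots,\bH_4(z)$ be these four vectors formed from $(\bS_1,\bS_2(a_1))$. They are nested, and $\bH_m(z)$ depends on $z$ only through $z_{<m}$. A regime $\pi$ chooses each $z_m$ as a measurable function of $z_{<m}$ and $\bH_m(z)$. We write $Z=(Z_1,\dots,Z_4)$ for its decisions, and reserve $A_1,A_2$ for the observational treatments.

\paragraph*{The utility and cost}
Given known assessment costs $C^{1c},C^{2c}$ and treatment costs $C^{1t},C^{2t}$, define the final payoff and the profit by
\[
V_5(z)=Y(a_1,a_2)-C^{1c}(j_1)-C^{1t}(a_1)-C^{2c}(j_2)-C^{2t}(a_2),
\qquad \Profit(\pi)=E\{V_5(Z)\}.
\]

\begin{assumption}[Identification conditions]\label{a:id}
We have $\bS_2=\bS_2(A_1)$ and $Y=Y(A_1,A_2)$. For all $a_1,a_2$, we have $A_1\ind\{\bS_2(a_1),Y(a_1,a_2)\}\mid\bS_1$ and $A_2\ind Y(a_1,a_2)\mid(\bar\bS_2,A_1=a_1)$. The propensities $g_1=E(A_1\mid\bS_1)$ and $g_2=E(A_2\mid\bar\bS_2,A_1)$ lie in $(0,1)$ almost surely.
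\end{assumption}

\section{Balanced Q-learning}\label{sec:bql}

\subsection{The Optimal Regime}\label{sec:opt}

For $m=4,3,2,1$, set
\begin{equation}\label{eq:bellman}
Q_m(z_{\le m})=E\{V_{m+1}(z_{\le m})\mid\bH_m(z)\},\qquad
V_m(z_{<m})=\max_{z_m}Q_m(z_{\le m}),
\end{equation}
and let $\check\pi$ choose a maximizer at each decision. The \emph{contrast} of an action is its value of $Q_m$ minus that of a baseline action, which is treatment $0$ or the full assessment $j_t^{\rm f}$.

These are the regime and the contrasts of \citet{chen2025}. Those authors first condition on every covariate that exists at the time of a decision, and then average out the unassessed ones. By Assumption \ref{a:id}, the law of $\bS_2$ given $(\bS_1,A_1=a_1)$ is that of $\bS_2(a_1)$ given $\bS_1$, and
\[
E(Y\mid\bar\bS_2=\bar\bs_2,A_1=a_1,A_2=a_2)=E\{Y(a_1,a_2)\mid(\bS_1,\bS_2(a_1))=\bar\bs_2\}.
\]
Their first step is therefore a conditional mean for an individual assigned to $a_1$. We read their second step as referring to the same individual, since averaging over the pooled treatment arms destroys optimality (Model 1 in Section \ref{sec:ex}). The tower property then merges the two steps into \eqref{eq:bellman}, up to costs already paid, which cancel in the contrasts.

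\begin{theorem}\label{thm:opt}
For every regime $\pi$, with decisions $Z$,
\begin{equation}\label{eq:pd}
\Profit(\check\pi)-\Profit(\pi)=\sum_{m=1}^4E\{V_m(Z_{<m})-Q_m(Z_{\le m})\}.
\end{equation}
Every summand is nonnegative, so $\check\pi$ is optimal.
\end{theorem}

\subsection{Algorithm}

BQL gives the actions at the four decisions the linear \emph{scores}
\begin{equation}\label{eq:scores}
\bS_{l_1}^\top\bdelta_{j_1},\qquad a_1\bS_{\bar j_1}^\top\bgamma_{j_1},\qquad
\bS_{\bar l_2}^\top\bbeta_{j_1a_1j_2},\qquad a_2\bS_{\bar j_2}^\top\balpha_{j_1a_1j_2}.
\end{equation}
Let $\btheta$ collect these coefficients together with intermediate coefficients $\bar\balpha$, $\bar\bbeta_{j_1j_2}$ and $\bar\bgamma_{j_1}$. The regime $\pi_{\btheta}$ takes an action of highest score, with ties broken in a fixed order that prefers treatment $0$. For an observed individual, it recommends
\[
\pi^{2t}_{j_1j_2}=I(\bS_{\bar j_2}^\top\balpha_{j_1A_1j_2}>0),\quad
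\pi^{2c}_{j_1}=\argmax_{j_2\in\mathcal J_2}\bS_{\bar l_2}^\top\bbeta_{j_1A_1j_2},\quad
\pi^{1t}_{j_1}=I(\bS_{\bar j_1}^\top\bgamma_{j_1}>0).
\]
With $\bar\bX=(\bar\bS_2,A_1)$ and $\bar\bX_0=(\bS_1,\bS_{l_2},A_1)$, the pseudo-outcomes are
\begin{align*}
Y^{2c}_{j_1j_2}(\btheta)&=\big(\pi^{2t}_{j_1j_2}-\pi^{2t}_{j_1j_2^{\rm f}}\big)\bar\bX^\top\bar\balpha-C^{2c}(j_2)+C^{2c}(j_2^{\rm f}),\\
Y^{1t}_{j_1}(\btheta)&=Y+\big(\pi^{2t}_{j_1j_2^{\rm f}}-A_2\big)\bar\bX^\top\bar\balpha
+\sum_{j_2}I(\pi^{2c}_{j_1}=j_2)\bar\bX_0^\top\bar\bbeta_{j_1j_2}\\
&\qquad-C^{2t}(A_2)-C^{2c}(j_2^{\rm f})-C^{1t}(A_1),\\
Y^{1c}_{j_1}(\btheta)&=Y^{1t}_{j_1}(\btheta)+(\pi^{1t}_{j_1}-A_1)\bS_1^\top\bar\bgamma_{j_1}-C^{1c}(j_1).
\end{align*}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{clllc}
\toprule
Row & Block $\btheta_b$ & Response $R_b(\btheta)$ & Regressor $\bX_b$ & Multiplier $T_b$\\
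\midrule
1&$\bar\balpha$ & $Y-f_2-\kappa(A_2-g_2)$ & $\bar\bX$ & $A_2-g_2$\\
2&$\balpha_{j_1a_1j_2}$ & $(\bar\bS_2,a_1)^\top\bar\balpha$ & $\bS_{\bar j_2}$ & $1$\\
3&$\bar\bbeta_{j_1j_2}$ & $Y^{2c}_{j_1j_2}(\btheta)$ & $\bar\bX_0$ & $1$\\
4&$\bbeta_{j_1a_1j_2}$ & $(\bS_1,\bS_{l_2},a_1)^\top\bar\bbeta_{j_1j_2}$ & $\bS_{\bar l_2}$ & $1$\\
5&$\bar\bgamma_{j_1}$ & $Y^{1t}_{j_1}(\btheta)-f^*_{j_1}$ & $\bS_1$ & $A_1-g_1$\\
6&$\bgamma_{j_1}$ & $\bS_1^\top\bar\bgamma_{j_1}$ & $\bS_{\bar j_1}$ & $1$\\
7&$\bdelta_{j_1}$ & $Y^{1c}_{j_1}(\btheta)-Y^{1c}_{j_1^{\rm f}}(\btheta)$ & $\bS_{l_1}$ & $1$\\
\bottomrule
\end{tabular}
\caption{The regressions of BQL, with $\kappa=C^{2t}(1)-C^{2t}(0)$.}\label{tab}
\end{table}

Number the finitely many blocks $\btheta_b$ row by row, as in Table \ref{tab}. Each response depends on $\btheta$ only through the earlier blocks $\btheta_{<b}$. The target $\btheta^*$ and the BQL estimator $\widehat\btheta$ are defined recursively by
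\begin{equation}\label{eq:rec}
\btheta_b^*=\argmin_{\bt}E\{R_b(\btheta^*)-T_b\bX_b^\top\bt\}^2,\qquad
\widehat\btheta_b\in\argmin_{\bt}\Pn\{\widehat R_b(\widehat\btheta)-\widehat T_b\bX_b^\top\bt\}^2.
\end{equation}
The nuisance functions are $g_1$, $g_2$, $f_2=E(Y\mid\bar\bX)$ and $f_{j_1}^*=E\{Y^{1t}_{j_1}(\btheta^*)\mid\bS_1\}$. The last involves only rows 1--4, so the definition is not circular. The hats on $R_b$ and $T_b$ mean that the nuisance functions are cross-fitted. That is, $[n]$ is split independently of the data into a fixed number $K\ge2$ of folds $\mathcal I_k$, and on fold $k$ we substitute estimates $\widehat g_1^{-k},\widehat g_2^{-k},\widehat f_2^{-k},\widehat f_{j_1}^{-k}$ computed from the remaining data $\mathcal D_{-k}$.

This is Algorithm 1 of \citet{chen2025}. Its Steps 3, 5, 8 and 9 are rows 1--2, 3--4, 5--6 and 7, respectively.

\section{Theoretical Results}\label{sec:theory}

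We first name the quantities that enter the limit. If the recommendations inside $R_b(\btheta)$ are frozen at their values under $\btheta^*$, the response becomes an affine function of $\btheta_{<b}$. Let $\bD_b$ be its gradient, and put
\[
e_b=R_b(\btheta^*)-T_b\bX_b^\top\btheta_b^*,\qquad
\bSigma_b=E(T_b^2\bX_b\bX_b^\top),\qquad \bG_b=E(T_b\bX_b\bD_b^\top).
\]
Define the influence function $\bphi$ block by block, omitting the second term for the first block:
\begin{equation}\label{eq:if}
\bphi_b=\bSigma_b^{-1}(T_b\bX_be_b+\bG_b\bphi_{<b}).
\end{equation}

Next, fix covariates $\bar\bs_2$ and let the second-stage scores use $a_1=a$. Let $\mu(\bar\bs_2,a)$ be the smallest absolute difference between the $\btheta^*$-scores \eqref{eq:scores} of two competing actions, over all four decisions and all choices of the earlier assessments. The observed margin and its potential values are
\[
M=\mu(\bar\bS_2,A_1),\qquad M(a)=\mu\{(\bS_1,\bS_2(a)),a\}.
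\]

\begin{assumption}[Boundedness]\label{a:bd}
Almost surely, $\|\bar\bS_2\|\le c_1$. Moreover, either (i) ${\rm var}(Y\mid\bar\bX)$ and ${\rm var}(Y\mid\bS_1)$ are bounded, or (ii) they are integrable and the fitted propensities take values in $[0,1]$.
\end{assumption}

\begin{assumption}[Nuisance estimation errors]\label{a:nu}
For every fold $k$, and for $(f,g)$ equal to $(f_2,g_2)$ or to any $(f_{j_1}^*,g_1)$, we have $\|\widehat f^{-k}-f\|_{P,2}=o_p(1)$ and $\|\widehat g^{-k}-g\|_{P,2}=o_p(n^{-1/4})$, and the product of these two norms is $o_p(n^{-1/2})$.
\end{assumption}

\begin{assumption}[Lower bounds]\label{a:pd}
The eigenvalues of $E\{{\rm var}(A_2\mid\bar\bX)\bar\bX\bar\bX^\top\}$ and $E\{{\rm var}(A_1\mid\bS_1)\bS_1\bS_1^\top\}$ are at least $c_2>0$.
\end{assumption}

\begin{assumption}[Margin condition]\label{a:mg}
For some $r\ge1$ and all $t>0$, $P(M\le t)\le c_3t^r$.
\end{assumption}

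\begin{assumption}[Model misspecification error]\label{a:ms}
Evaluated at the observed covariates, every contrast is almost surely within $\epsilon_n$ of the corresponding $\btheta^*$-score.
\end{assumption}

The numbering matches that of \citet{chen2025}, whose conditions imply ours apart from the variance clause in Assumption \ref{a:bd}. That clause is tacit in their paper: their squared risks and covariance matrices require finite variances, and their bounds on the terms $B_4$ and $F_5$ use (i). We allow (ii) as an alternative and do not need their bounds on the contrasts. They impose the margin condition on each of the finitely many score differences, which gives Assumption \ref{a:mg} by a union bound.

The main theorem allows arbitrary misspecification of the linear models.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:bd}--\ref{a:mg}, $\bphi$ has mean zero and finite variance, and
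\begin{equation}\label{eq:main}
\widehat\btheta-\btheta^*=\Pn\bphi+o_p(n^{-1/2})+O_p(n^{-r/2}).
\end{equation}
Hence $\|\widehat\btheta-\btheta^*\|=O_p(n^{-1/2})$ for every $r\ge1$. If $r>1$, then
\[
\sqrt n(\widehat\btheta-\btheta^*)\xrightarrow{\rm d}\mathcal N\{0,E(\bphi\bphi^\top)\}.
\]
\end{theorem}

Reading off the individual blocks gives all the conclusions of Theorems 4.1 and S4.1 of \citet{chen2025}. Section \ref{sec:target} matches the covariance formulas.

We turn to the regret of the fitted regime $\widehat\pi=\pi_{\widehat\btheta}$. It depends on the margins in the test population, whose distribution functions we write as $F_a(t)=P\{M(a)\le t\}$.

\begin{theorem}\label{thm:regret}
Let Assumptions \ref{a:id}--\ref{a:ms} hold, and put $\eta=\epsilon_n+c_1\|\widehat\btheta-\btheta^*\|$. Then
\begin{equation}\label{eq:det}
0\le\Profit(\check\pi)-\Profit(\widehat\pi)\le8\eta\{F_0(2\eta)+F_1(2\eta)\}.
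\end{equation}
Suppose that the margin condition also holds in the test population:
\begin{equation}\label{eq:test}
F_0(t)+F_1(t)\le Ct^r\quad\text{for all }t>0.
\end{equation}
This is automatic if $g_1$ is bounded away from $0$ and $1$. Then
\begin{equation}\label{eq:rate}
\Profit(\check\pi)-\Profit(\widehat\pi)=O_p\big(n^{-(r+1)/2}+\epsilon_n^{r+1}\big).
\end{equation}
\end{theorem}

The rate \eqref{eq:rate} is that of Theorem 4.2 of \citet{chen2025}. They state their margin condition for the observed data, but their proof applies it to individuals who follow $\widehat\pi$. Condition \eqref{eq:test} supplies this step, and Proposition \ref{prop:ex} shows that the rate is false without it. The margin condition of \citet{hu2025} is likewise imposed under the laws induced by the policies.

\section{Counterexamples}\label{sec:ex}

The two models below explain our reading of the Q-functions and the need for \eqref{eq:test}. Neither issue affects Theorem \ref{thm:main}.

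\medskip\noindent Model 1: Let $\bS_1=1$, and assign both treatments by independent fair coins. Let $S_2(a_1)$ be Bernoulli with mean $(1+2a_1)/4$, and let $Y(a_1,a_2)=a_2\{S_2(a_1)-0.6\}$. Assessing $S_2$ is optional and costs $1$, so it is never worthwhile. There are no other costs. The pooled mean of $S_2$ is $0.5$, so a regime built from pooled averages sets $a_2=0$ and earns $0$. Treating at both stages earns $0.15$.

\medskip\noindent Model 2: Let all costs be zero and all covariates free, so that $\mathcal J_1=\mathcal J_2=\{\emptyset\}$. Take independent variables $U$ uniform on $(0,1)$, $\xi$ and $\varepsilon$ uniform on $\{-1,1\}$, and $A_2$ uniform on $\{0,1\}$. Given these, let $A_1=1$ with probability $U$. Set
\[
\bS_1=(1,U),\quad S_2(0)=\xi,\quad S_2(1)=U\xi,\quad Y(a_1,a_2)=a_1+a_2S_2(a_1)+\varepsilon,
\]
and run BQL with the true nuisance functions. Here the second decision is hard only when $a_1=1$ and $U$ is small. Such individuals are rare in the observed data, but the optimal regime gives $a_1=1$ to everyone.

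\begin{proposition}\label{prop:ex}
Model 2 satisfies Assumptions \ref{a:id}--\ref{a:ms}, and their versions in \citet{chen2025}, with $r=2$ and $\epsilon_n=0$. Nevertheless, $n^{3/2}\{\Profit(\check\pi)-\Profit(\widehat\pi)\}\to\infty$ in probability.
\end{proposition}

\section{Discussion}\label{sec:dis}

The proof of Theorem \ref{thm:main} uses little about the particular pseudo-outcomes. Each depends on earlier blocks only, is affine once finitely many decisions are fixed, and moves by a bounded amount when those decisions change. Further stages or assessments of this kind add rows to Table \ref{tab} and leave the argument unchanged. At $r=1$, the bound on the changed decisions has the same order as the sampling error. Like \citet{chen2025}, we then obtain the rate but make no claim about the limit law.

\section*{Supplementary Material}

Section \ref{sec:target} records elementary properties of the targets, and Section \ref{sec:proof} proves all the results.

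\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
\bf SUPPLEMENTARY MATERIAL
\end{center}

\section{Properties of the target parameters}\label{sec:target}

Under Assumptions \ref{a:bd} and \ref{a:pd}, the following facts are read off Table \ref{tab}, one block after another.
\begin{enumerate}
\item[(P1)] $\bSigma_b\succeq c_2\mathbf I$. In rows 1 and 5 this is Assumption \ref{a:pd}. In the other rows, $\bX_b$ is a subvector of $\bar\bX$, and $E(\bar\bX\bar\bX^\top)\succeq E\{{\rm var}(A_2\mid\bar\bX)\bar\bX\bar\bX^\top\}$.
\item[(P2)] $|T_b|\le1$, and $\bX_b$ and $\bD_b$ are bounded. Outside rows 1 and 5, $R_b(\btheta^*)$ and $e_b$ are bounded too, because $Y$ is absent or cancels.
\item[(P3)] In rows 1 and 5, each of $T_b$, $R_b(\btheta^*)$ and $e_b$ has conditional mean zero given $\bX_b$. The last two differ from $Y-E(Y\mid\bX_b)$ by bounded variables.
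\end{enumerate}
Thus each population risk in \eqref{eq:rec} is finite, with unique minimizer $\btheta_b^*=\bSigma_b^{-1}E\{T_b\bX_bR_b(\btheta^*)\}$. It follows that $E(T_b\bX_be_b)=0$ and $Ee_b^2<\infty$. By \eqref{eq:if}, $\bphi$ is centered and square integrable.

For comparison with \citet{chen2025}, we list the nonzero gradients of the frozen pseudo-outcomes, with all recommendations taken at $\btheta^*$:
\begin{gather*}
\nabla_{\bar\balpha}Y^{2c}_{j_1j_2}=\big(\pi^{2t}_{j_1j_2}-\pi^{2t}_{j_1j_2^{\rm f}}\big)\bar\bX,\qquad
\nabla_{\bar\balpha}Y^{1t}_{j_1}=\nabla_{\bar\balpha}Y^{1c}_{j_1}=\big(\pi^{2t}_{j_1j_2^{\rm f}}-A_2\big)\bar\bX,\\
\nabla_{\bar\bbeta_{j_1j_2}}Y^{1t}_{j_1}=\nabla_{\bar\bbeta_{j_1j_2}}Y^{1c}_{j_1}=I(\pi^{2c}_{j_1}=j_2)\bar\bX_0,\qquad
\nabla_{\bar\bgamma_{j_1}}Y^{1c}_{j_1}=(\pi^{1t}_{j_1}-A_1)\bS_1.
\end{gather*}
Rows 2, 4 and 6 are already linear. Substitution in \eqref{eq:if} shows that the vectors $\bSigma_b\bphi_b$ are the vectors $\mathbf Q$ of their Theorem S4.1, so the matrices $E(\bphi_b\bphi_b^\top)$ are their sandwich covariances.

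\section{Proof of the main results}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
The histories are nested, so the event $\{Z_{\le m}=z_{\le m}\}$ is determined by $\bH_m(z)$. Multiply the first identity in \eqref{eq:bellman} by its indicator, take expectations, and sum over $z_{\le m}$. This gives $EQ_m(Z_{\le m})=EV_{m+1}(Z_{\le m})$. The sum in \eqref{eq:pd} therefore telescopes to $EV_1-\Profit(\pi)$. For $\pi=\check\pi$ every summand vanishes, so $EV_1=\Profit(\check\pi)$.
\end{proof}

Two lemmas prepare for Theorem \ref{thm:main}. The first is deterministic and deals with all the estimated decision rules at once.

\begin{lemma}[Frozen decisions]\label{lem:freeze}
If $\bh=\btheta_{<b}-\btheta^*_{<b}$ satisfies $\|\bh\|\le1$, then
\[
R_b(\btheta)=R_b(\btheta^*)+\bD_b^\top\bh+\rho,\qquad |\rho|\le C\,I(M\le2c_1\|\bh\|).
\]
\end{lemma}

\begin{proof}
By the definition of $\bD_b$, the remainder $\rho$ is the difference between two evaluations of the response with the same coefficients $\btheta_{<b}$. One uses the recommendations under $\btheta$, and the other uses those under $\btheta^*$. The recommendations only switch on or off finitely many terms of the form $\bar\bX^\top\bar\balpha$, $\bar\bX_0^\top\bar\bbeta_{j_1j_2}$ or $\bS_1^\top\bar\bgamma_{j_1}$. These terms are bounded, so $|\rho|\le C$. The scores behind the recommendations involve only earlier blocks, so each moves by at most $c_1\|\bh\|$. If $M>2c_1\|\bh\|$, no two competing actions change order, and $\rho=0$.
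\end{proof}

The second lemma is the usual cross-fitting argument \citep{chernozhukov2018}.

\begin{lemma}[Cross-fitting]\label{lem:cf}
Let $\psi^{-k}$ be functions computed from $\mathcal D_{-k}$. Suppose that for each $k$, either {\rm(a)} $P|\psi^{-k}|=o_p(n^{-1/2})$, or {\rm(b)} $P\psi^{-k}=0$ and $\|\psi^{-k}\|_{P,2}=o_p(1)$. Then
\[
\Pn\psi:=n^{-1}\sum_{k\in[K]}\sum_{i\in\mathcal I_k}\psi^{-k}(\bW_i)=o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Given $\mathcal D_{-k}$, the mean of $|n^{-1/2}\sum_{i\in\mathcal I_k}\psi^{-k}(\bW_i)|$ is at most $\sqrt nP|\psi^{-k}|$ in case (a), and at most $\|\psi^{-k}\|_{P,2}$ in case (b). The conditional Markov inequality and bounded convergence show that each of these $K$ normalized sums is $o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove \eqref{eq:main} by induction on the block $b$. Assume it for the earlier blocks, and put $\bh=\widehat\btheta_{<b}-\btheta^*_{<b}$. Since $r\ge1$, we have $\|\bh\|=O_p(n^{-1/2})$. For the first block, $\bh$ is empty and nothing is assumed. We drop the subscript $b$ from $R,T,\bX,e,\bD,\bSigma,\bG$, and suppress the fold index.

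Define the nuisance errors
\[
u=T-\widehat T,\qquad w=R(\btheta)-\widehat R(\btheta)-u\bX^\top\btheta_b^*.
\]
Both vanish outside rows 1 and 5. In those two rows they are functions of $\bX$ that do not involve $\btheta$: we have $u=\widehat g-g$, and $w$ equals $\widehat f-f$ plus a bounded multiple of $u$. So, on each fold, Assumption \ref{a:nu} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:uw}
Pu^2=o_p(n^{-1/2}),\qquad P|uw|=o_p(n^{-1/2}),\qquad Pw^2=o_p(1).
\end{equation}
In particular, $\Pn u^2=o_p(n^{-1/2})$ by Lemma \ref{lem:cf}(a).

With probability tending to one, $\|\bh\|\le1$, and then Lemma \ref{lem:freeze} gives
\[
\widehat R(\widehat\btheta)-\widehat T\bX^\top\btheta_b^*=e-w+\bD^\top\bh+\rho.
\]
The normal equation for \eqref{eq:rec} is therefore
\begin{equation}\label{eq:normal}
\begin{split}
\Pn(\widehat T^2\bX\bX^\top)(\widehat\btheta_b-\btheta_b^*)
&=\Pn(T\bX e)+\Pn(\widehat T\bX\bD^\top)\bh\\
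&\quad+\underbrace{\Pn\{\bX(uw-Tw-ue)\}}_{\text{nuisance estimates}}
+\underbrace{\Pn(\widehat T\bX\rho)}_{\text{changed decisions}}.
\end{split}
\end{equation}
By (P2), the law of large numbers and $\Pn u^2=o_p(1)$, the two matrices here converge in probability to $\bSigma$ and $\bG$.

\medskip\noindent\textbf{The nuisance term is $o_p(n^{-1/2})$.}
Only rows 1 and 5 are concerned. We apply Lemma \ref{lem:cf} coordinatewise. By \eqref{eq:uw}, part (a) covers $\bX uw$. By (P3), $\bX Tw$ and $\bX ue$ have mean zero, so part (b) covers them once $Pw^2$ and $P(u^2e^2)$ are $o_p(1)$. The first is in \eqref{eq:uw}. For the second, put $\sigma^2=E(e^2\mid\bX)$. For every $\lambda>0$,
\[
P(u^2e^2)\le\lambda Pu^2+P\{u^2\sigma^2I(\sigma^2>\lambda)\}.
\]
By (P3), the last term is zero for large $\lambda$ under Assumption \ref{a:bd}(i). Under (ii), it is at most $E\{\sigma^2I(\sigma^2>\lambda)\}$, which tends to zero as $\lambda\to\infty$. In both cases, $P(u^2e^2)=o_p(1)$.

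\medskip\noindent\textbf{The decision term is $O_p(n^{-r/2})+o_p(n^{-1/2})$.}
Since $|\widehat T|\le2+u^2$, Lemma \ref{lem:freeze} gives
\[
\|\Pn(\widehat T\bX\rho)\|\le C\,\Pn I(M\le2c_1\|\bh\|)+C\,\Pn u^2.
\]
For a large constant $B$, the event $2c_1\|\bh\|\le Bn^{-1/2}$ has probability as close to one as we wish. On this event, the first average is at most $\Pn I(M\le Bn^{-1/2})$, whose expectation is at most $c_3B^rn^{-r/2}$ by Assumption \ref{a:mg}. Markov's inequality proves the claim.

\medskip
The right side of \eqref{eq:normal} is thus $O_p(n^{-1/2})$. By (P1), the matrix on the left is invertible with probability tending to one, with inverse $\bSigma^{-1}+o_p(1)$. Hence
\[
\widehat\btheta_b-\btheta_b^*=\bSigma^{-1}\{\Pn(T\bX e)+\bG\bh\}+o_p(n^{-1/2})+O_p(n^{-r/2}).
\]
Inserting the assumed expansion of $\bh$ turns the leading term into $\Pn\bphi_b$, by \eqref{eq:if}. This completes the induction. The rate follows from Chebyshev's inequality, and normality for $r>1$ from the central limit theorem.
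\end{proof}

The notation $\epsilon_n$ in Assumption \ref{a:ms} permits a law that varies with $n$. The expansion and the rate remain valid in that case, provided the constants in the assumptions are fixed and integrability in Assumption \ref{a:bd}(ii) is uniform. Indeed, the formula for $\btheta_b^*$ in Section \ref{sec:target} then bounds the targets uniformly, and the laws of large numbers above concern bounded variables. Only the limit distribution uses a fixed law.

\begin{proof}[Proof of Theorem \ref{thm:regret}]
For every measurable $\psi\ge0$ and $a\in\{0,1\}$, Assumption \ref{a:id} gives
\begin{equation}\label{eq:ipw}
E\psi\{\bS_1,\bS_2(a)\}=E\left\{\frac{I(A_1=a)}{P(A_1=a\mid\bS_1)}\,\psi(\bar\bS_2)\right\}.
\end{equation}
So the almost sure bounds on the covariates and on the approximation errors also hold for test individuals.

Fix the training data, and let a test individual follow $\widehat\pi$. At any decision, consider three vectors indexed by the available actions: the contrasts, the $\btheta^*$-scores and the $\widehat\btheta$-scores. Any two differ by at most $\eta$ in each coordinate. Maximizing the third in place of the first therefore loses at most $2\eta$. If $M(Z_2)>2\eta$, all three rank the actions in the same order, and nothing is lost. Thus, for each $m\in[4]$,
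\[
V_m(Z_{<m})-Q_m(Z_{\le m})\le2\eta\,I\{M(Z_2)\le2\eta\}\le2\eta\sum_{a=0}^1I\{M(a)\le2\eta\}.
\]
Substituting in \eqref{eq:pd} proves \eqref{eq:det}. Under \eqref{eq:test}, the bound is at most $C\eta^{r+1}$, and Theorem \ref{thm:main} gives \eqref{eq:rate}. Finally, if $c\le g_1\le1-c$ with $c>0$, then \eqref{eq:ipw} gives $F_a(t)\le P(M\le t)/c$, so Assumption \ref{a:mg} implies \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Assumptions \ref{a:id}--\ref{a:nu} hold by construction, and all variables and contrasts are bounded. Assumption \ref{a:pd} holds because $1,U,S_2,A_1$ are linearly independent and both treatment variances are positive almost surely.

In row 1, the response is $(A_2-1/2)S_2+\varepsilon$, so the residual is $\varepsilon$. The contrast and the $\btheta^*$-score of $a_2=1$ both equal $S_2$. Hence $Y^{1t}(\btheta^*)=A_1+\max(S_2,0)+\varepsilon$, whose conditional mean given $(\bS_1,A_1)$ is $1/2+A_1(1+U)/2$. The contrast and the $\btheta^*$-score of $a_1=1$ both equal $(1+U)/2\ge1/2$. Thus $\epsilon_n=0$. For $t<1/2$,
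\[
P(M\le t)=P(|S_2|\le t)=\int_0^tx\,dx=t^2/2,
\]
so both versions of Assumption \ref{a:mg} hold with $r=2$.

The regression in row 2 fits exactly, because $\bar\bS_2$ contains the constant. After $a_1=1$, the fitted score of $a_2=1$ is therefore
\[
h_0+h_1U+(1+h_2)U\xi,
\]
where $h_0$ is the sum of the row 1 estimation errors for the coefficients of $1$ and $A_1$, and $h_1,h_2$ are those for $U,S_2$. By Theorem \ref{thm:main}, row 1 has the positive definite limiting covariance $4\{E(\bar\bX\bar\bX^\top)\}^{-1}$. So $\sqrt n\,h_0$ has a nondegenerate normal limit.

With probability tending to one, $\widehat\pi$ assigns $a_1=1$ to everyone, $|h_0|\le2$, and $|h_1|+|h_2|\le1$. The fitted score then has the sign of $h_0$ whenever $U<|h_0|/2$. For half of these individuals, $\xi$ has the opposite sign, and the last decision loses $U$. By \eqref{eq:pd},
\[
\Profit(\check\pi)-\Profit(\widehat\pi)\ge\frac12\int_0^{|h_0|/2}x\,dx=\frac{h_0^2}{16}.
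\]
Since $n^{3/2}h_0^2\to\infty$ in probability, the result follows.
\end{proof}

\end{document}
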